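\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Scan}{\textnormal{\textsc{Batch-Scan}}}
\newcommand{\Descend}{\textnormal{\textsc{Descending-Scans}}}
\newcommand{\Main}{\textnormal{\textsc{Scan-Maximization}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Submodular Maximization with\\
Logarithmic Adaptivity and Linear Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fahrbach, Mirrokni and Zadimoghaddam proved that a monotone submodular function
can be maximized under a cardinality constraint, to within an expected factor of
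$1-1/e-\varepsilon$, using $O(\log n)$ adaptive rounds and $O(n)$ expected oracle
queries for each fixed $\varepsilon$. Their proof, like the later one of Chen, Dey
and Kuhnle, tests how many elements can safely be added at once and needs a
separate, substantial algorithm to estimate the optimum.

We give a short proof that needs neither. We scan the ground set in random batches
of geometrically growing size and accept elements according to their marginal gains
at the start of their batch. Shifting the index of one sum shows that these outdated
gains are nearly correct in expectation. One scan estimates the optimum, and
$O(1/\varepsilon)$ more build the solution. The proof uses no concentration
inequality and has no failure events. It keeps the approximation guarantee and the
adaptivity of the original theorem, and it lowers the query complexity to
$16n/\varepsilon$ on every execution.
\end{abstract}

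\section{Introduction}

Selecting a few representative items from a large collection, as in data
summarization or feature selection, is often modeled as maximizing a monotone
submodular function $f$ over the sets of at most $k$ out of $n$ elements. The greedy
algorithm achieves the ratio $1-1/e$~\cite{NWF78}, but it evaluates $f$ about $nk$
times, in $k$ stages that must run one after another. When evaluations are slow,
both numbers matter. The total number of evaluations is the \emph{query complexity}
of an algorithm. The number of stages is its \emph{adaptivity}, a measure
introduced for this problem by Balkanski and Singer~\cite{BS18}.

Fahrbach, Mirrokni and Zadimoghaddam~\cite{FMZ19} showed that the two costs can be
nearly optimal at the same time. Their main theorem (Theorem~5.5 in the revised arXiv
version) gives an expected $(1-1/e-\varepsilon)$-approximation in
$O(\log(n/\varepsilon)/\varepsilon^2)$ rounds with
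$O(n\log^2(1/\varepsilon)/\varepsilon^3)$ expected queries. The purpose of this
paper is to derive that theorem from a single elementary lemma.

\subsection{Results and Techniques}

We prove in Theorem~\ref{thm:main} that an expected
$(1-1/e-\varepsilon)$-approximation can be computed in
$O(\log(n/\varepsilon)/\varepsilon^2)$ rounds with at most $16n/\varepsilon$
queries. Both complexity bounds hold for every outcome of the random choices. The
proof is self-contained and occupies Sections~\ref{sec:scan}--\ref{sec:preprocess}.

The obstacle to adding many elements at once is that they may be redundant with one
another. The \Scan{} algorithm in Section~\ref{sec:scan} makes no attempt to detect
this. It puts each element in batch $j$ with probability proportional to
$(1+\gamma)^j$, queries one batch per round, and treats each measured gain as the
\emph{weight} of its element. The true gain of an element lies between its gains at
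the start and at the end of its batch. The end of one batch is the start of the
next, and the element is almost equally likely to fall in either. It follows that
the expected weight is at most $1+\gamma$ times the expected true gain, up to a
small term from the first batch.

We can therefore run two classical sequential arguments on the weights, where they
hold deterministically, and pass to $f$ by taking one expectation at the end.
Section~\ref{sec:max} does this for greedy with descending thresholds, given an
upper bound $U$ on the optimal value $\OPT$. We space the thresholds evenly, so the
loss is linear in $U$, and it is enough to have $\E[U]=O(\OPT)$.
Section~\ref{sec:preprocess} obtains such a $U$ from one more scan, whose threshold
rises with the accumulated weight. Section~\ref{sec:cover}, which the main theorem
does not need, recovers the submodular cover result of~\cite{FMZ19} from the same
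lemma.

\subsection{Related Work}

Balkanski and Singer~\cite{BS18} showed that a constant-factor approximation
requires $\Omega(\log n/\log\log n)$ rounds. The ratio $1-1/e-\varepsilon$ was
reached in logarithmically many rounds in~\cite{BRS19,EN19,CQ19}, with
superlinearly many queries. The basic adaptive sequencing algorithm, as presented by
Breuer, Balkanski and Singer~\cite{BBS20}, is simple, but it needs an estimate of
$\OPT$ and its query bound is $O(nk/\varepsilon^2)$. Their optimized version still
has extra factors depending on $k$ in both complexity bounds.

We know of two proofs of the full theorem. The original one~\cite{FMZ19} chooses
batch sizes by statistical tests, analyzes an averaged random process, and locates
$\OPT$ by iterated subsampling and an imprecise search. The simpler one is due to
Chen, Dey and Kuhnle~\cite{CDK21} and makes $O(n/\varepsilon^2)$ expected queries.
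It uses two routines, \textsc{LinearSeq} to estimate $\OPT$ and
\textsc{ThresholdSeq} to build the solution. Each repeatedly filters the candidates,
permutes them, and selects a prefix by testing gains. Each needs a proof that the
selected prefix is likely to eliminate many candidates, followed by a probabilistic
count of rounds and queries. Our proof has one routine and no prefix selection, and
its complexity bounds can be read off the pseudocode. The ratio in~\cite{CDK21} holds
with high probability, whereas ours, like that of~\cite{FMZ19}, holds in expectation.

Several of our ingredients are borrowed. Sampling at a slowly increasing rate, with
the random choices fixed in advance, is the method of Dhulipala, Dinitz,
{\L}\k{a}cki and Mitrovi\'c~\cite{DDLM24} for parallel set cover and hypergraph
matching. Their analysis bounds the size of the first nonempty sample from a
shrinking set. Lemma~\ref{lem:scan} is a counterpart for arbitrary monotone
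submodular functions that also allows a budget and a moving threshold. Descending
thresholds are due to Badanidiyuru and Vondr\'ak~\cite{BV14}, and storing marginal
gains as weights is familiar from streaming algorithms~\cite{CK15}. The rising
threshold and the doubling argument in Section~\ref{sec:preprocess} are
Kuhnle's~\cite{Kuh21}, as is the plan of following one estimation pass by
$O(1/\varepsilon)$ threshold passes. That sequential algorithm is also the starting
point of~\cite{CDK21}. Our contribution is Lemma~\ref{lem:scan} and the observation
that, applied to weights, it parallelizes both phases.

\section{Preliminaries}

Let $N$ be a ground set of $n\ge2$ elements, with an arbitrary fixed order. For
$f:2^N\to\mathbb{R}_{\ge0}$, write $\Delta(x,S)=f(S\cup\{x\})-f(S)$. Throughout, $f$
is \emph{monotone} and \emph{submodular}, which together mean that
$\Delta(x,S)\ge\Delta(x,T)\ge0$ for all $x\in N$ and $S\subseteq T\subseteq N$.
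Given $1\le k\le n$, let $\OPT=\max_{|S|\le k}f(S)$. A \emph{query} returns one
value of $f$. A \emph{round} is a collection of queries chosen without seeing one
another's answers.

We assume $f(\emptyset)=0$. This loses nothing, because our algorithms use only
marginal gains, and an approximation ratio for $f-f(\emptyset)$ implies the same
ratio for $f$. In particular, $\Delta(x,S)\le f(\{x\})\le\OPT$. We also use the
following standard fact: if $\Delta(x,S)\le\tau$ for all $x\in N$, then every set
$O\subseteq N$ satisfies
\begin{equation}\label{eq:opt}
  f(O)\le f(S\cup O)\le f(S)+\sum_{x\in O}\Delta(x,S)\le f(S)+|O|\,\tau .
\end{equation}

\section{\textsc{Batch-Scan} Algorithm}\label{sec:scan}

The algorithm looks at each element once and appends it to the solution if its
measured gain exceeds the current threshold. All gains in a batch are measured before
any element of that batch is appended, so they may overestimate the true gains. We
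store them with the solution.

\begin{definition}
A \emph{list} is a sequence of distinct elements of $N$, each carrying a
\emph{weight} that is at least its marginal gain to the elements before it. We write
$w(S)$ for the total weight of a list $S$, and $S\preceq T$ if $S$ is a prefix of
$T$. A \emph{threshold rule} is a map $\theta$ from lists to $[0,\infty]$, computable
without queries, such that $S\preceq T$ implies $\theta(S)\le\theta(T)$.
\end{definition}

We identify a list with its set of elements when we apply $f$. Summing marginal
gains shows that every list satisfies
\begin{equation}\label{eq:weight}
  f(S)\le w(S).
\end{equation}

\begin{algorithm}[H]
\caption{\Scan$(S,\theta,\gamma)$}
\textbf{Input:} list $S$, threshold rule $\theta$, growth rate $0<\gamma\le1/2$
\begin{algorithmic}[1]
  \State Set $r\gets1+\lceil\log_{1+\gamma}(n/\gamma^2)\rceil$
  \State Let $p_1,\dots,p_r$ sum to $1$ and satisfy $p_{j+1}=(1+\gamma)p_j$
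  \State Put each $x\in N$ independently in one of $B_1,\dots,B_r$, choosing $B_j$
         with probability $p_j$
  \State Initialize $T\gets S$
  \For{$j=1$ to $r$}
    \State Compute $v_x\gets\Delta(x,T)$ for all $x\in B_j$ \Comment{One round}
    \For{$x\in B_j$ in the fixed order} \Comment{No queries}
      \If{$v_x>\theta(T)$} append $x$ to $T$ with weight $v_x$
      \EndIf
    \EndFor
  \EndFor
  \State \textbf{return} $T$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:scan}
$\Scan(S,\theta,\gamma)$ returns a list $T\succeq S$, and the following hold.
\begin{enumerate}
  \item It always makes at most $2n$ queries, in $O(\log(n/\gamma)/\gamma)$ rounds.
  \item We always have $\Delta(x,T)\le\theta(T)$ for all $x\in N$.
  \item $\E[w(T)-w(S)]\le(1+\gamma)\,\E[f(T)-f(S)]+\gamma^2\max_{x\in N}\Delta(x,S)$.
\end{enumerate}
\end{lemma}

\subsection{Analysis of \textsc{Batch-Scan} Algorithm}

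\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Let $P_x$ be the current sequence just before $x$ is tested. Submodularity gives
$v_x\ge\Delta(x,P_x)$. An appended element has $v_x>0$, so it was not already
present. Hence the output $T$ is a list.

Property~1 holds because there are $r$ batches, a nonempty batch costs
$|B_j|+1\le2|B_j|$ queries, and an empty batch costs none. For Property~2, an
appended element has $\Delta(x,T)=0$, and any other element has
$\Delta(x,T)\le v_x\le\theta(P_x)\le\theta(T)$.

For Property~3, set $W_x=v_x$ and $G_x=\Delta(x,P_x)$ if $x$ is appended, and
$W_x=G_x=0$ otherwise. Then
\[
  \sum_{x\in N}W_x=w(T)-w(S)
  \qquad\text{and}\qquad
  \sum_{x\in N}G_x=f(T)-f(S).
\]
Fix $x$ and condition on the batches of all other elements. For a list $P$, let
\[
  \phi(P)=\begin{cases}
    \Delta(x,P)&\text{if }\Delta(x,P)>\theta(P),\\
    0&\text{otherwise.}
  \end{cases}
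\]
Extending $P$ can only lower the gain and raise the threshold, so it never increases
$\phi(P)$.

Consider the scan in which $x$ is skipped. Let $S_j$ be its list at the start of
batch $j$, and let $S_{r+1}$ be its final list. These lists are fixed by the
conditioning, and $S_1=S$. If $x$ falls in $B_j$, the real scan makes the same
decisions as this one until $x$ is tested. Therefore $v_x=\Delta(x,S_j)$ and
$S_j\preceq P_x\preceq S_{j+1}$. This gives two bounds.
\begin{itemize}
  \item $W_x\le\phi(S_j)$. Indeed, if $x$ is appended, then
    $v_x>\theta(P_x)\ge\theta(S_j)$, so $W_x=\phi(S_j)$.
  \item $G_x\ge\phi(P_x)\ge\phi(S_{j+1})$. Indeed, if $\phi(P_x)>0$, then
    $v_x\ge\Delta(x,P_x)>\theta(P_x)$, so $x$ is appended and $G_x=\phi(P_x)$.
\end{itemize}
Now average over the batch of $x$ and shift the index. Since
$p_1\le(1+\gamma)^{-(r-1)}\le\gamma^2/n$, we get
\[
  \E[W_x]\le\sum_{j=1}^{r}p_j\,\phi(S_j)
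  =p_1\,\phi(S)+(1+\gamma)\sum_{j=1}^{r-1}p_j\,\phi(S_{j+1})
  \le\frac{\gamma^2}{n}\,\Delta(x,S)+(1+\gamma)\,\E[G_x].
\]
Removing the conditioning and summing over $x$ proves Property~3.
\end{proof}

\section{\textsc{Descending-Scans} Algorithm}\label{sec:max}

Suppose for now that we are given a number $U\ge\OPT$. We lower the threshold from
$U/k$ to $0$ in $m$ equal steps and scan once per step, with fresh randomness each
time. To enforce the cardinality constraint, we make the threshold infinite once the
list has $k$ elements. This is still a threshold rule, so Lemma~\ref{lem:scan}
applies even if the budget runs out in the middle of a batch.

\begin{algorithm}[H]
\caption{\Descend$(k,U,m)$}
\textbf{Input:} constraint $k$, upper bound $U\ge\OPT$, integer $m\ge2$
\begin{algorithmic}[1]
  \State Set $\gamma\gets1/m$, and set $\tau_i\gets(1-i\gamma)U/k$ for $i=0,\dots,m$
  \State Initialize $S\gets\emptyset$
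  \For{$i=1$ to $m$}
    \State Let $\theta_i(P)=\tau_i$ if $|P|<k$, and $\theta_i(P)=\infty$ otherwise
    \State Update $S\gets\Scan(S,\theta_i,\gamma)$
  \EndFor
  \State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:descend}
If $U\ge\OPT$ and $\gamma=1/m$, then $\Descend(k,U,m)$ returns a list $S$ with
$|S|\le k$ and
\[
  \E[f(S)]\ge(1-1/e)(\OPT-\gamma U)-2\gamma\,\OPT .
\]
\end{lemma}

\subsection{Analysis of \textsc{Descending-Scans} Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:descend}]
The choice of $\theta_i$ ensures $|S|\le k$. Put $V=\OPT-\gamma U$. We first show
that every execution satisfies
\begin{equation}\label{eq:greedy}
  w(S)\ge(1-1/e)\,V .
\end{equation}
We may assume $V>0$. If $|S|<k$, then $\theta_m(S)=0$, so Property~2, \eqref{eq:opt}
and \eqref{eq:weight} give $w(S)\ge f(S)\ge\OPT\ge V$.

Suppose that $|S|=k$, and consider an element appended to a prefix $P$ during scan
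$i$. We claim that
\[
  \OPT\le w(P)+k\tau_{i-1}.
\]
For $i=1$ this holds because $k\tau_0=U$. For $i>1$, scan $i-1$ returned a prefix of
$P$, which has fewer than $k$ elements. By Property~2 and submodularity, all marginal
gains to $P$ are at most $\tau_{i-1}$, and the claim follows from \eqref{eq:opt} and
\eqref{eq:weight}. The weight of the appended element therefore exceeds
\[
  \tau_i=\tau_{i-1}-\frac{\gamma U}{k}\ge\frac{V-w(P)}{k}.
\]
So the extended list $P'$ satisfies $V-w(P')\le(1-1/k)(V-w(P))$. After $k$ elements
we have $V-w(S)\le(1-1/k)^kV\le V/e$, which proves \eqref{eq:greedy}.

To pass from $w$ to $f$, apply Property~3 to each scan conditioned on its input list,
take expectations, and add. The sums telescope. Since $f(S)$ and all marginal gains
are at most $\OPT$, we obtain
\[
  \E[w(S)]\le(1+\gamma)\,\E[f(S)]+m\gamma^2\,\OPT\le\E[f(S)]+2\gamma\,\OPT .
\]
Together with \eqref{eq:greedy}, this proves the lemma.
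\end{proof}

\section{Bounding the Optimum via Preprocessing}\label{sec:preprocess}

It remains to find $U$. We use one scan with no cardinality constraint and with the
threshold $w(P)/k$. This is Kuhnle's rule~\cite{Kuh21}, with weight in place of
value. It is a threshold rule because the weights are stored and nonnegative.

\begin{algorithm}[H]
\caption{\Main$(k,\varepsilon)$}
\textbf{Input:} constraint $k$, error $0<\varepsilon\le1$
\begin{algorithmic}[1]
  \State Set $A\gets\Scan(\emptyset,\theta,1/6)$, where $\theta(P)=w(P)/k$
  \State Set $U\gets2w(A)$
  \State \textbf{return} $\Descend(k,U,\lceil6/\varepsilon\rceil)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:estimate}
We always have $U\ge\OPT$, and $\E[U]\le6\,\OPT$.
\end{lemma}

\begin{proof}
Property~2, \eqref{eq:opt} and \eqref{eq:weight} give
$\OPT\le f(A)+k\,\theta(A)\le2w(A)=U$.

Next we show that $f(A)\le w(A)/2+\OPT$. This is clear if $|A|\le k$. Otherwise, let
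$P$ be $A$ without its last $k$ elements. Each of those elements multiplied the total
weight by at least $1+1/k$, so $w(A)\ge(1+1/k)^k\,w(P)\ge2w(P)$. By submodularity and
\eqref{eq:weight},
\[
  f(A)\le f(P)+f(A\setminus P)\le w(A)/2+\OPT .
\]
Substituting this in Property~3 with $\gamma=1/6$ gives
\[
  \E[w(A)]\le\frac76\left(\frac{\E[w(A)]}{2}+\OPT\right)+\frac{\OPT}{36}.
\]
The scan has finitely many outcomes, so $\E[w(A)]$ is finite. Rearranging gives
$\E[w(A)]\le\frac{43}{15}\OPT\le3\,\OPT$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be nonnegative, monotone and submodular, and let $0<\varepsilon\le1$. On
every execution, \Main{} uses $O(\log(n/\varepsilon)/\varepsilon^2)$ adaptive rounds
and at most $16n/\varepsilon$ queries. Its output $S$ satisfies $|S|\le k$ and
\[
  \E[f(S)]\ge(1-1/e-\varepsilon)\,\OPT .
\]
\end{theorem}

\begin{proof}
Let $m=\lceil6/\varepsilon\rceil$ and $\gamma=1/m$. The algorithm performs
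$m+1\le8/\varepsilon$ scans. By Property~1, each takes at most $2n$ queries and
$O(\log(n/\varepsilon)/\varepsilon)$ rounds.

By Lemma~\ref{lem:estimate}, we may apply Lemma~\ref{lem:descend} conditioned on any
value of $U$. Averaging over $U$, and using $\E[U]\le6\,\OPT$ and $6(1-1/e)<4$, gives
\[
  \E[f(S)]\ge(1-1/e)(1-6\gamma)\,\OPT-2\gamma\,\OPT\ge(1-1/e-6\gamma)\,\OPT .
\]
Since $6\gamma\le\varepsilon$, the theorem follows.
\end{proof}

The introduction of~\cite{FMZ19} states the adaptivity as $O(\log(n)/\varepsilon^2)$.
This equals our bound when $\varepsilon\ge1/n$. When $\varepsilon<1/n$, the ordinary
greedy algorithm achieves the ratio $1-1/e$~\cite{NWF78} in $k<1/\varepsilon$ rounds
with $O(nk)=O(n/\varepsilon)$ queries. Hence that form of the result holds as well.

\section{Using the \textsc{Batch-Scan} Algorithm for Submodular Cover}
\label{sec:cover}

Now let $f$ be integer-valued, and let $L$ be an integer with
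$f(\emptyset)<L\le f(N)$. We want a small set of value at least $L$. Let $k^*$ be
the minimum size of such a set. The following statement implies Theorem~6.2
of~\cite{FMZ19}.

\begin{theorem}
A set $S$ with $f(S)\ge L$ and $\E[|S|]=O(k^*\log(2L))$ can be found in
$O(\log(n)\log(2L))$ adaptive rounds with $O(n\log(2L))$ queries.
\end{theorem}

\begin{proof}
Subtract $f(\emptyset)$ from both $f$ and $L$. Then replace $f$ by $\min\{f,L\}$,
which is again monotone and submodular. Starting from the empty list, run \Scan{}
with $\gamma=1/2$ and the constant threshold $\tau_i=L/2^i$, for
$i=1,\dots,\lfloor\log_2L\rfloor+1$ in turn. Property~1 gives the complexity bounds.
The last threshold is below $1$, so by Property~2 and integrality all final marginal
gains vanish. By \eqref{eq:opt}, the output has value $L$.

Before scan $i$, every marginal gain is at most $2\tau_i$. This follows from
$f\le L$ for $i=1$, and from Property~2 for $i>1$. Applying \eqref{eq:opt} to an
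optimal cover shows that scan $i$ can increase $f$ by at most $2\tau_ik^*$. By
Property~3, it adds expected weight at most $3\tau_ik^*+\tau_i/2$. Every element it
appends has weight above $\tau_i$, so it appends at most $3k^*+1/2$ elements in
expectation. Summing over $i$ completes the proof.
\end{proof}

\begin{thebibliography}{DDLM24}

\bibitem[BBS20]{BBS20}
A.~Breuer, E.~Balkanski and Y.~Singer.
The FAST algorithm for submodular maximization.
In \emph{ICML}, 2020. arXiv:1907.06173.

\bibitem[BRS19]{BRS19}
E.~Balkanski, A.~Rubinstein and Y.~Singer.
An exponential speedup in parallel running time for submodular maximization without
loss in approximation.
In \emph{SODA}, 2019. arXiv:1804.06355.

\bibitem[BS18]{BS18}
E.~Balkanski and Y.~Singer.
The adaptive complexity of maximizing a submodular function.
In \emph{STOC}, 2018.

\bibitem[BV14]{BV14}
A.~Badanidiyuru and J.~Vondr\'ak.
Fast algorithms for maximizing submodular functions.
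In \emph{SODA}, 2014.

\bibitem[CDK21]{CDK21}
Y.~Chen, T.~Dey and A.~Kuhnle.
Best of both worlds: Practical and theoretically optimal submodular maximization in
parallel.
In \emph{NeurIPS}, 2021. arXiv:2111.07917.

\bibitem[CK15]{CK15}
A.~Chakrabarti and S.~Kale.
Submodular maximization meets streaming: Matchings, matroids, and more.
\emph{Mathematical Programming}, 154, 2015. arXiv:1309.2038.

\bibitem[CQ19]{CQ19}
C.~Chekuri and K.~Quanrud.
Submodular function maximization in parallel via the multilinear relaxation.
In \emph{SODA}, 2019. arXiv:1807.08678.

\bibitem[DDLM24]{DDLM24}
L.~Dhulipala, M.~Dinitz, J.~{\L}\k{a}cki and S.~Mitrovi\'c.
Parallel set cover and hypergraph matching via uniform random sampling.
arXiv:2408.13362, 2024.

\bibitem[EN19]{EN19}
A.~Ene and H.~L.~Nguyen.
Submodular maximization with nearly-optimal approximation and adaptivity in
nearly-linear time.
In \emph{SODA}, 2019. arXiv:1804.05379.

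\bibitem[FMZ19]{FMZ19}
M.~Fahrbach, V.~Mirrokni and M.~Zadimoghaddam.
Submodular maximization with nearly optimal approximation, adaptivity and query
complexity.
In \emph{SODA}, pages 255--273, 2019. arXiv:1807.07889.

\bibitem[Kuh21]{Kuh21}
A.~Kuhnle.
Quick streaming algorithms for maximization of monotone submodular functions in
linear time.
In \emph{AISTATS}, 2021. arXiv:2009.04979.

\bibitem[NWF78]{NWF78}
G.~L.~Nemhauser, L.~A.~Wolsey and M.~L.~Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14:265--294, 1978.

\end{thebibliography}

\end{document}
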